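\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\SOL}{\mathsf{Sol}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}

\title{Tight Black-Box Reductions for Approximately Optimal\\ and Diverse Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diversity computational problem asks for $k$ solutions of an optimization problem that are all $c$-approximately optimal and have the largest possible average pairwise distance. Gao et al.\ reduced it to budget constrained optimization (BCO). In their reduction, a BCO subroutine that loses a factor $a$ in distance and $b$ in quality leads to a loss of $4a$ in diversity, or $2a$ if $b=1$. Later reductions for the Hamming distance still lose more than $2a-1$.

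For the Hamming distance, and a BCO subroutine that accepts an arbitrary reference string and coordinate weights, we lower the loss to $(1+\eps)\rho(a,k)$, where
\[
\rho(a,k)=a+\frac{a}{ak-1}\le a+1 .
\]
The loss in quality remains $b$. The reduction is deterministic, makes $O(k/\eps)$ calls and returns distinct solutions. For every fixed $a\ge1$ and $k\ge2$, a black-box reduction with a constant factor below $\rho(a,k)$ needs exponentially many calls. For arbitrary metrics and the original subroutines we replace $4a$ by $2a$, and we handle the case $a=b=1+\eps$ of similarity BCO, which Gao et al.\ left open, under the same condition that they use for $b=1$. We give two applications.
\begin{itemize}
\item For constraint diversity in Boolean Max-CSPs with a given quality threshold and repetitions allowed, we improve the known guarantee by a factor that tends to $2$ as the arity grows.
\item For $c$-approximate minimum spanning trees and matroid bases under the Hamming distance, we obtain a PTAS for all $k$ with no loss in quality. We also approximate the optimal average distance in polynomial time within an additive $O(\log k)$, and within an additive $4$ if repetitions are allowed.
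\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

One optimal solution is often not enough. A network operator may want to switch between several cheap spanning trees in order to be less predictable, and a planner may want a list of good options to compare on criteria that the model omits. Such a list is useful only if its members differ substantially. Since the optimum may be unique, the list has to be drawn from the approximately optimal solutions.

Gao, Goswami, Karthik C.\,S., Tsai, Tsai and Yang~\cite{Gao} formalized this task as the \emph{diversity computational problem} (DCP). Their main theorem reduces it to \emph{budget constrained optimization} (BCO), the problem of finding one more good solution that is far from those already found. BCO is often NP-hard, so the subroutine is allowed to lose a factor $a$ in its objective and a factor $b$ in quality. Their reduction multiplies $a$ by $2$ or $4$. We determine how much of this additional loss is necessary.

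\subsection{Our Contributions}

Our main result is a new reduction (Theorem~\ref{thm:reduction}) together with matching black-box lower bounds (Theorem~\ref{thm:lower}). The table lists the loss in diversity. The loss in quality is $b$ throughout, and the last row assumes the lower bound on the optimal diversity that is assumed in~\cite{Gao}.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Setting & Previous & This paper\\
\hline
Hamming distance, weighted BCO & $\min\{2a,\frac{(2a-1)k+1}{k-1}\}$ \cite{Austrin,GS} & $(1+\eps)(a+\frac{a}{ak-1})$\\
any metric, metric BCO & $4a$, and $2a$ if $b=1$ \cite{Gao} & $2a$ for all $b$\\
any metric, similarity BCO, $a=1+\eps$ & $4$ if $b=1$ \cite{Gao} & $4$ for all $b$\\
\hline
\end{tabular}
\end{center}

The first row, for $a>1$, is the principal improvement. It requires a subroutine that maximizes a \emph{weighted} Hamming distance from a given string. The earlier reductions only ask for sums of distances to known solutions, and we show that such queries cannot give a factor below $2a-1$. The bicriteria algorithm assumed in~\cite{GS} already answers weighted queries, so in that setting we improve the factor under the same hypothesis.

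Our second result concerns minimum spanning trees and matroid bases. The polynomial time algorithm of~\cite{Gao} loses a factor $4$ in diversity and $1+\eps$ in quality. We lose $1+\eps$ in diversity and nothing in quality, and we also give additive guarantees (Theorem~\ref{thm:matroid}).

\subsection{Dispersion}

Choosing $k$ points of large total pairwise distance is the max-sum dispersion problem. The earlier reductions for approximate subroutines simulate its greedy or local search algorithm. We work with a concave relaxation.

\smallskip\noindent\textbf{Removing the offset.} Suppose that a fraction $\mu_e$ of the current solutions have a $1$ in coordinate $e$. This coordinate contributes at least $\min\{\mu_e,1-\mu_e\}$ to the average distance between \emph{any} new string and the current solutions. An approximate subroutine can count these unavoidable contributions towards its guarantee. We subtract them before making the call. What remains is a weighted distance from the majority string, and we use the answers as steps of the Frank--Wolfe method~\cite{FW}.

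\smallskip\noindent\textbf{Keeping solutions distinct.} Each step uses a batch of $k$ distinct solutions. The result is therefore a fractional $k$-subset, which we round deterministically.

\subsection{Reduction to Budget Constrained Optimization}

Even an exact subroutine leaves the factor $\rho(1,k)=k/(k-1)$, so a PTAS for small $k$ has to use the structure of the problem. For matroids we solve a single BCO instance that bounds only the total weight of the $k$ bases. We then show that replacing at most $k-1$ elements of their union suffices to bring every base within its own budget.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} fixes the definitions. Section~\ref{sec:reduction} proves the reduction and the lower bounds. Sections~\ref{sec:csp} and~\ref{sec:matroid} contain the applications, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:related}

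For exact subroutines and the Hamming distance, Hanaka et al.~\cite{Hanaka} implement the local search of Cevallos, Eisenbrand and Zenklusen~\cite{CEZ17} and obtain a fraction $\max\{1-2/k,1/2\}$ of the optimal diversity. With repetitions allowed they obtain $(1-\eps)(1-1/k)$, which agrees with our bound at $a=1$. G\'alvez et al.~\cite{Galvez} extend the local search to approximately optimal solutions of several NP-hard problems. Approximate farthest point subroutines are analyzed by Austrin et al.~\cite{Austrin}. Goswami and Srinivasan~\cite[Theorem~1 and Lemma~4]{GS} state the bicriteria form quoted in our table, which is the best previous bound for $a>1$ that we know of.

Several of our tools are borrowed. Concave relaxations of max-sum dispersion appear in~\cite{CEZ16}. Carr and Vempala~\cite{CV} showed how to use an approximation algorithm to dominate a scaled fractional point, an idea that underlies our Lemma~\ref{lem:step}. Our rounding is a derandomization of pivotal sampling~\cite{DT}, whose variance Chauvet~\cite{Chauvet} showed to be at most that of sampling with replacement. The lower bound uses an $\eps$-net argument~\cite{HW}.

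\smallskip\noindent\textbf{Multicriteria optimization and matroids.} The case $a=b=1+\eps$ corresponds to the GAP problem of Papadimitriou and Yannakakis~\cite{PY}. For matroids we use the Lagrangian method of Ravi and Goemans~\cite{RG}. Our balancing lemma executes only part of an exchange cycle, as in the patching technique of Berger et al.~\cite{BBGS}. Balanced partitions into bases are studied by Akrami et al.~\cite{Akrami} and, with general weights, by B\'erczi et al.~\cite{Berczi}. There the union is kept fixed and the weights may differ by the weight of one element. We cannot tolerate any excess weight, and change a few elements of the union to avoid it.

\section{Problem Statement}\label{sec:problem}

Fix an instance of an optimization problem with a finite set $\SOL$ of feasible solutions, a nonnegative measure $\Delta$ and optimal value $\Delta^*$. For $c\ge1$, let $\Omega(c)$ be the set of solutions with $\Delta(y)\le c\Delta^*$ in the case of minimization, and with $c\Delta(y)\ge\Delta^*$ in the case of maximization.

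Let $d$ be a metric on $\SOL$ with diameter $D$. We write $d(S)$ for the sum of the distances over unordered pairs in $S$, and $d(S,T)=\sum_{x\in S,y\in T}d(x,y)$. The \emph{diversity} of $S$ is $\dv(S)=d(S)/\binom{|S|}{2}$. For $\omega\in\mathbb{Q}_{\ge0}^n$, the weighted Hamming distance on $\{0,1\}^n$ is $d_\omega(x,y)=\sum_e\omega_e|x_e-y_e|$.

\begin{definition}[DCP and its bi-approximations, after~\cite{Gao}]
Given $k\ge2$ and $c\ge1$ with $|\Omega(c)|\ge k$, the DCP asks for a $k$-element subset of $\Omega(c)$ of maximum diversity. This maximum is denoted by $\OPT$. An $(\alpha,\beta)$ \emph{bi-approximation} returns a $k$-element set $S\subseteq\Omega(\beta c)$ with $\dv(S)\ge\OPT/\alpha$.
\end{definition}

Solutions are distinct unless we say that repetitions are allowed. In that case sets are replaced by multisets, the assumption $|\Omega(c)|\ge k$ is dropped, and the optimum is denoted by $\OPT^r$. Clearly $\OPT^r\ge\OPT$.

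\section{The Reduction: Dispersion with an Approximate Subroutine}\label{sec:reduction}

\subsection{Dispersion Problem}

We need two facts about dispersion. The first is due to Birnbaum and Goldman~\cite{BG}, and Gao et al.\ observed that it holds for an arbitrary set $P$. We include a direct proof.

\begin{lemma}[Far point]\label{lem:far}
Let $P$ and $O$ be subsets of a metric space with $1\le|P|=i<k=|O|$. Then some $o\in O\setminus P$ satisfies $d(o,P)\ge i\cdot\dv(O)/2$.
\end{lemma}
\begin{proof}
Put $C=O\cap P$, $Q=O\setminus P$ and $q=|Q|\ge1$. Summing the triangle inequality over the pairs of a set $T$ gives $d(T)\le(|T|-1)d(z,T)$ for every point $z$. Taking $T=C$ and averaging over $z\in Q$, we get
\[
d(C)+d(C,Q)\le\frac{k-1}{q}\,d(C,Q).
\]
The numbers $\beta_p=(k/i-\mathbf 1[p\in C])/q$, for $p\in P$, are nonnegative and sum to $1$. Taking $T=Q$ therefore gives $d(Q)\le(k-1)\sum_{p\in P}\beta_p\,d(p,Q)$. The two bounds add up to $d(O)\le\frac{k(k-1)}{iq}d(P,Q)$. Thus the average of $d(o,P)$ over $o\in Q$ is at least $i\cdot\dv(O)/2$.
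\end{proof}

The second fact rounds a fractional subset. It is a deterministic form of the variance bound for pivotal sampling~\cite{Chauvet,DT}. Fix $\lambda\in\mathbb{Q}_{>0}^n$ and write $\|v\|^2=\sum_e\lambda_ev_e^2$.

\begin{lemma}[Rounding]\label{lem:round}
Given $x,v_1,\dots,v_N\in\mathbb{Q}^n$, $h\in\mathbb{Q}^N$ and a rational $\pi\in[0,1]^N$ with integral sum, one can find in polynomial time a set $S\subseteq\{1,\dots,N\}$ of size $\sum_j\pi_j$ such that
\begin{equation}\label{eq:round}
\Big\|x+\sum_{j\in S}v_j\Big\|^2+\sum_{j\in S}h_j\;\le\;\Big\|x+\sum_j\pi_jv_j\Big\|^2+\sum_j\pi_j\big(h_j+\|v_j\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. An item with $\pi_j=0$ is deleted. An item with $\pi_j=1$ is put into $S$, and $v_j$ is added to $x$. If neither exists, there are two fractional items $p,q$. We replace them by one item $*$ and let $S'$ be the set found for the smaller instance. For a value $\theta\in(0,1)$ chosen below, put
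\[
v_*=\theta v_p+(1-\theta)v_q,\qquad \bar h=\theta h_p+(1-\theta)h_q,\qquad V=\theta(1-\theta)\|v_p-v_q\|^2 .
\]
Let $J$ equal $p$ with probability $\theta$ and $q$ otherwise. Then $\mathbb{E}\|z\pm v_J\|^2=\|z\pm v_*\|^2+V$ for every vector $z$.

\smallskip\noindent\textbf{Case 1: $\pi_p+\pi_q\le1$.} Take $\pi_*=\pi_p+\pi_q$, $\theta=\pi_p/\pi_*$ and $h_*=\bar h+V$. The right side of~\eqref{eq:round} does not change. If $*\notin S'$, let $S=S'$. Otherwise, replacing $*$ by $J$ preserves the left side in expectation, and we take the better of the two choices.

\smallskip\noindent\textbf{Case 2: $\pi_p+\pi_q>1$.} Put $s=1-\pi_p$ and $t=1-\pi_q$. Take $\pi_*=1-s-t$, $\theta=s/(s+t)$ and $h_*=\bar h-V$, and replace $x$ by $x+v_p+v_q-v_*$. The sum of $\pi$ drops by one, and $x+\sum_j\pi_jv_j$ does not change. Let $K=h_p+h_q-h_*$.

If $*\in S'$, replace it by both $p$ and $q$. Otherwise add to $S'$ the member of $\{p,q\}$ different from $J$. In both situations the expected left side for $S$ equals the left side for $S'$ plus $K$, and again we take the better choice. Finally, let $\delta=(v_p-v_q)/(s+t)$, so that $v_p=v_*+t\delta$, $v_q=v_*-s\delta$ and $V=st\|\delta\|^2$. The original right side exceeds the new right side plus $K$ by
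\begin{multline*}
(1-s)\|v_p\|^2+(1-t)\|v_q\|^2-(1-s-t)\|v_*\|^2-(s+t)V\\
=\|v_*+(t-s)\delta\|^2+2st(1-s-t)\|\delta\|^2\ge0 .
\end{multline*}

This proves~\eqref{eq:round}. The entries of $\pi$ keep their common denominator throughout, so all numbers have polynomial length.
\end{proof}

\subsection{Reduction to Budget Constrained Optimization}

\begin{definition}[BCO and its bi-approximations]
A BCO instance consists of a possibly empty set $P$ of fewer than $k$ solutions and an objective, which is to be optimized over $y\in\Omega(c)\setminus P$.
\begin{itemize}
\item \emph{Metric BCO} maximizes $\sum_{p\in P}d(y,p)$.
\item \emph{Similarity BCO} minimizes $\sum_{p\in P}(D-d(y,p))$.
\item \emph{Weighted BCO}, defined when $\SOL\subseteq\{0,1\}^n$, maximizes $d_\omega(y,u)$ for given $u\in\{0,1\}^n$ and $\omega\in\mathbb{Q}^n_{\ge0}$.
\end{itemize}
An $(a,b)$ \emph{bi-approximation} returns some $y\in\Omega(bc)\setminus P$ whose objective value is at least $1/a$ times the maximum, or at most $a$ times the minimum, over $\Omega(c)\setminus P$.
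\end{definition}

The first two variants are those of~\cite{Gao}. Recall that
\[
\rho(a,k)=a+\frac{a}{ak-1}=\frac{a^2k}{ak-1}.
\]

\begin{theorem}[Reduction of DCP to BCO]\label{thm:reduction}
Let $a,b\ge1$, $k\ge2$ and $0<\eps\le1$.
\begin{enumerate}
\item Let $\SOL\subseteq\{0,1\}^n$ and $d=d_\lambda$ with $\lambda\in\mathbb{Q}^n_{>0}$. An $(a,b)$ bi-approximation to weighted BCO gives a $\big((1+\eps)\rho(a,k),\,b\big)$ bi-approximation to the DCP. The reduction makes $O(k/\eps)$ calls and otherwise runs in deterministic polynomial time. If all $\lambda_e=1$, the calls use integer weights of size $O(k/\eps^2)$.
\item For any metric, $k$ calls to an $(a,b)$ bi-approximation to metric BCO give a $(2a,b)$ bi-approximation to the DCP.
\item For any metric, $k$ calls to an $(a,b)$ bi-approximation to similarity BCO give a $k$-element set $S\subseteq\Omega(bc)$ with
\[
\dv(S)\ge\frac a2\,\OPT-(a-1)D .
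\]
In particular, if $a=1+\eps$ and $\OPT\ge\frac{4\eps}{1+2\eps}D$, this is a $(4,b)$ bi-approximation.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $O\subseteq\Omega(c)$ be an optimal set.

\smallskip\noindent\textbf{Type 1.} On $[0,1]^n$ define the nonnegative concave function
\[
F(z)=\sum_e\lambda_ez_e(1-z_e).
\]
Let $z^*$ be the centroid of $O$, and put $m^*_e=\min\{z^*_e,1-z^*_e\}$. Exactly $k^2z_e^*(1-z_e^*)$ pairs of $O$ differ in coordinate $e$, so $\OPT=\frac{2k}{k-1}F(z^*)$. Our target value is
\[
G=\sum_e\lambda_e\,\frac{m^*_e}{a}\Big(1-\frac{m^*_e}{a}\Big).
\]
Every nonzero $m^*_e$ lies in $[1/k,1/2]$. The ratio $(1-m/a)/(1-m)$ is nondecreasing on this interval, so it is at least $\frac{ak-1}{a(k-1)}$ there. Hence
\begin{equation}\label{eq:target}
2G\ge\frac{2(ak-1)}{a^2(k-1)}F(z^*)=\frac{\OPT}{\rho(a,k)} .
\end{equation}

For $\mu\in[0,1]^n$ we define a \emph{batch at $\mu$} as follows. Let $u_e=1$ if $\mu_e>1/2$ and $u_e=0$ otherwise, and let $\omega_e=\lambda_e|1-2\mu_e|$. Call the subroutine $k$ times with this $u$ and $\omega$, each time taking as $P$ the earlier answers of the same batch. The batch is the resulting set of $k$ distinct members of $\Omega(bc)$.

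\begin{lemma}[One step]\label{lem:step}
If $\bar y$ is the centroid of a batch at $\mu$, then for every $\gamma\in[0,1]$,
\[
F\big((1-\gamma)\mu+\gamma\bar y\big)\ge(1-\gamma)\big(F(\mu)+\gamma G\big).
\]
\end{lemma}
\begin{proof}
Put $m_e=\min\{\mu_e,1-\mu_e\}$, so that $\omega_e=\lambda_e(1-2m_e)$. The function $L(z)=\sum_e\omega_e|z_e-u_e|$ is affine on $[0,1]^n$. The $j$th call excludes only $j-1$ solutions, so the value of its answer is at least $1/a$ times the $j$th largest value of $L$ on $O$. Averaging over $j$ and using $|z^*_e-u_e|\ge m^*_e$, we obtain
\[
L(\bar y)\ge\frac{L(z^*)}{a}\ge\sum_e\lambda_e(1-2m_e)\frac{m^*_e}{a}.
\]
For either value of $u_e$ we have $z_e(1-z_e)+(z_e-\mu_e)^2=m_e^2+(1-2m_e)|z_e-u_e|$ on $[0,1]$. Moreover $m^2+(1-2m)x\ge x(1-x)$ for all real $m$ and $x$, since the difference is $(m-x)^2$. Therefore
\[
F(\bar y)+\|\bar y-\mu\|^2=\sum_e\lambda_em_e^2+L(\bar y)\ge\sum_e\lambda_e\Big(m_e^2+(1-2m_e)\frac{m_e^*}{a}\Big)\ge G .
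\]
The lemma now follows from $F(\bar y)\ge0$ and the identity
\[
F\big((1-\gamma)\mu+\gamma\bar y\big)=(1-\gamma)F(\mu)+\gamma F(\bar y)+\gamma(1-\gamma)\|\bar y-\mu\|^2.\qedhere
\]
\end{proof}

Let $T=\lceil8/\eps\rceil$ and $\mu^0=0$. For $t=1,\dots,T$, compute a batch $S_t$ at $\mu^{t-1}$, with centroid $\bar y^t$, and set
\[
\mu^t=(1-\gamma_t)\mu^{t-1}+\gamma_t\bar y^t,\qquad\gamma_t=\frac2{t+1}.
\]
We claim that $F(\mu^t)\ge(1-\frac4{t+1})G$. This is trivial for $t=0$, and the inductive step follows from Lemma~\ref{lem:step} because
\[
(1-\gamma_t)\Big(1-\frac4t+\gamma_t\Big)=1-\frac4{t+1}+\frac{4}{t(t+1)^2}.
\]
Thus $\mu=\mu^T$ satisfies $F(\mu)\ge G/(1+\eps)$. Unrolling the recursion gives $\mu^t=\frac{2}{t(t+1)}\sum_{j\le t}j\,\bar y^j$. If all $\lambda_e=1$, the weights in each call can therefore be scaled to integers of size $O(kT^2)$.

It remains to round. For each solution $y$ that occurs in some batch, let
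\[
\pi_y=\frac{2}{T(T+1)}\sum_{t:\,y\in S_t}t,\qquad v_y=y-\mu,\qquad h_y=-k\|v_y\|^2 .
\]
Then $\pi_y\le1$, $\sum_y\pi_y=k$ and $\sum_y\pi_yv_y=0$. Since the solutions are binary strings, also $\sum_y\pi_y\|v_y\|^2=kF(\mu)$ and $d(y,y')=\|v_y-v_{y'}\|^2$. Lemma~\ref{lem:round} with $x=0$ yields a $k$-element set $S\subseteq\Omega(bc)$ with
\[
d(S)=k\sum_{y\in S}\|v_y\|^2-\Big\|\sum_{y\in S}v_y\Big\|^2\ge(k-1)\sum_y\pi_y\|v_y\|^2=k(k-1)F(\mu).
\]
Hence $\dv(S)\ge2F(\mu)\ge2G/(1+\eps)$, and~\eqref{eq:target} completes the proof of Type~1.

\smallskip\noindent\textbf{Types 2 and 3.} Start from $P=\emptyset$, and $k$ times add the answer of the subroutine to $P$. Suppose that $|P|=i\ge1$. Lemma~\ref{lem:far}, applied in the space $\SOL$, does not require $P\subseteq\Omega(c)$. It gives $o\in\Omega(c)\setminus P$ with $d(o,P)\ge i\cdot\OPT/2$. The next answer $y$ therefore satisfies
\[
d(y,P)\ge \frac{i\cdot\OPT}{2a}\quad\text{(Type 2)},\qquad iD-d(y,P)\le a\,i\Big(D-\frac{\OPT}2\Big)\quad\text{(Type 3)}.
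\]
Summing over $i=1,\dots,k-1$ gives both bounds. Under the last assumption in Type~3 we have $\eps D\le\frac{1+2\eps}{4}\OPT$, and so $\frac{1+\eps}2\OPT-\eps D\ge\OPT/4$.
\end{proof}

We note three consequences of the statement and its proof.
\begin{itemize}
\item We have $\rho(a,k)\le ak/(k-1)$, with equality only for $a=1$. Hence $\rho(a,k)$ is strictly below the bound of~\cite{Austrin,GS} for every $(a,k)\ne(1,2)$. Even for two solutions, the factor drops from $2a$ to $a+a/(2a-1)$.
\item Types~2 and~3 contain all five cases of the reduction theorem of~\cite{Gao}. In the two cases with $b>1$ they halve the factor.
\item The proof treats $\Omega(c)\subseteq\Omega(bc)$ as an arbitrary pair of nested sets. It therefore also applies when quality is prescribed by an explicit threshold.
\end{itemize}

\subsection{Optimality of the Reduction}

\begin{theorem}[Black-box lower bounds]\label{thm:lower}
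Fix $a\ge1$ and $k\ge2$.
\begin{enumerate}
\item For every $\eps>0$ there is $\delta>0$ with the following property. Consider a randomized algorithm that accesses $\SOL\subseteq\{0,1\}^n$ through at most $2^{\delta n}$ membership queries and calls to an $(a,1)$ bi-approximation to weighted BCO. Let $d$ be the unweighted Hamming distance. For some instance and some valid subroutine, the algorithm outputs $k$ solutions of diversity at least $(1+\eps)\OPT/\rho(a,k)$ with probability $o(1)$ as $n\to\infty$.
\item Consider algorithms that can use a solution, in a call or in the output, only after the subroutine has returned it. For such algorithms the bounds of Types~2 and~3 cannot be improved, however many calls are made. In Type~3 this holds for all values $0<\OPT\le D$, and when the bound is not positive no finite factor is possible. For rational $a$, metric BCO cannot give a factor below $2a-1$ even for the Hamming distance.
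\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} We may assume $\eps<1$. The function $\rho$ is continuous, and a subroutine that is valid for a smaller $a$ remains valid. So we may also assume $a=s/r$ with positive integers $r\le s$.

Let $p=1/(ak)$, and let $\mathcal D$ be the distribution on $\{0,1\}^n$ with independent coordinates of mean $p$. Put $\eta=2^{-2\delta n}$ and draw $N=\lceil\eta^{-2}\rceil$ independent \emph{decoys} from $\mathcal D$. For small $\delta$ and large $n$, the following two properties hold together with positive probability.
\begin{itemize}
\item[(i)] Any two decoys are at distance strictly between $0$ and $(1+\eps)\,2p(1-p)n$.
\item[(ii)] Every halfspace $H$ with $\mathcal D(H)\ge\eta$ contains at least $k$ decoys.
\end{itemize}
Indeed, by Hoeffding's inequality (i) fails with probability at most $N^2e^{-\kappa n}$, where $\kappa>0$ depends only on $a,k,\eps$. Halfspaces define $2^{O(n^2)}$ subsets of the cube, so by Chernoff's bound (ii) fails with probability at most $2^{O(n^2)}e^{-\eta N/8}$. Fix decoys with both properties.

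Assign every coordinate independently and uniformly to one of $k$ classes, and let the \emph{hidden} strings $o_1,\dots,o_k$ be the indicator vectors of the classes. The set $\SOL$ consists of the decoys and the hidden strings, all with the same measure. With probability $1-o(1)$ no class is empty, and then
\[
\OPT\ge\frac{2n}{k}=\rho(a,k)\cdot2p(1-p)n .
\]
By (i), an output consisting of decoys then has diversity below $(1+\eps)\OPT/\rho(a,k)$.

The subroutine returns the best decoy outside $P$, with ties broken in a fixed order, whenever this is a valid answer. Otherwise it returns an exact optimum. Fix a query $(u,\omega,P)$, and let $\tau$ be the value of that decoy. The halfspace $H=\{y:d_\omega(y,u)>\tau\}$ contains fewer than $k$ decoys, so $\mathcal D(H)<\eta$. We claim that
\begin{equation}\label{eq:hidden}
\Pr\big[d_\omega(o_i,u)>a\tau\big]\le s\eta\qquad\text{for every }i .
\end{equation}
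Choose independent uniform labels $\theta_e\in\{0,\dots,s-1\}$. For $t\in\{0,\dots,s-1\}$, let $y^t_e=1$ exactly when $(o_i)_e=1$ and $(\theta_e+t)\bmod s<r$. Each $y^t$ has distribution $\mathcal D$. In a coordinate where $o_i$ differs from $u$, at least $r$ of the $s$ strings $y^t$ differ from $u$. The average of $d_\omega(y^t,u)$ over $t$ is thus at least $d_\omega(o_i,u)/a$. So the event in~\eqref{eq:hidden} forces some $y^t$ into $H$, and a union bound proves the claim.

Now fix the random bits of the algorithm and run it on the decoys alone. This determines its queries and its $k$ output strings independently of the hidden strings. A fixed string is hidden with probability at most $k(1-1/k)^n$. Hence, except with probability
\[
2^{\delta n}ks\eta+(2^{\delta n}+k)\,k(1-1/k)^n,
\]
the run on the full instance is identical and outputs no hidden string. This probability is $o(1)$ for small $\delta$. Averaging over the random bits and then fixing the hidden strings proves Part~1.

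\smallskip\noindent\textbf{Part 2.} For $0<x\le h$, take $k$ decoys at mutual distance $x$ and $k$ hidden solutions at mutual distance $2h$, with distance $h$ between the groups. This is a metric. Let all these solutions be optimal, so that $\OPT=2h$. If a decoy is a valid answer whenever $P$ consists of decoys, the algorithm can be forced to output the decoys, whose diversity is $x$.

For metric BCO this holds with $x=h/a$. For similarity BCO, add one solution outside $\Omega(bc)$ at distance $D\ge2h$ from all others. A decoy is then valid if $D-x\le a(D-h)$. We take $x=ah-(a-1)D$ if this is positive, and $x$ arbitrarily small otherwise.

For the last assertion, take $2k$ strings with disjoint supports, of size $m$ for the decoys and $(2a-1)m$ for the hidden solutions, where $m$ makes both sizes integral. The distances are $2m$ between decoys, $2am$ between the groups, and $2(2a-1)m$ between hidden solutions. A decoy is again always a valid answer.
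\end{proof}

\noindent\textbf{Relation to multicriteria optimization.} Gao et al.\ asked about similarity BCO with $a=b=1+\eps$, which their technique could not handle without strengthening the condition $\OPT\ge\frac{4\eps}{1+2\eps}D$. Type~3 shows that this condition suffices for a factor $4$. In the model of Theorem~\ref{thm:lower}(2), no weaker lower bound on $\OPT/D$ suffices.

\subsection{Relaxed BCOs and Self-Avoidance}\label{sec:avoid}

If repetitions are allowed, the subroutine does not have to avoid any solution.

\begin{corollary}\label{cor:rep}
With repetitions allowed, Type~1 of Theorem~\ref{thm:reduction} holds with respect to $\OPT^r$ and needs only $O(1/\eps)$ calls, all with $P=\emptyset$.
\end{corollary}
\begin{proof}
Let $O$ be an optimal multiset, and let a batch consist of $k$ copies of a single answer. The inequality $L(\bar y)\ge L(z^*)/a$ still holds. In the rounding step, treat the $kT$ copies as different items. The rest of the proof is unchanged.
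\end{proof}

For distinct solutions one can use Lawler's partition~\cite{Lawler}. Let $P\subseteq\{0,1\}^n$ be nonempty. Every string outside $P$ has a shortest prefix that is not a prefix of a member of $P$, and at most $n|P|$ such prefixes occur. So $\{0,1\}^n\setminus P$ is a union of at most $n|P|$ subcubes, and it suffices to have a subroutine that allows coordinates to be fixed.

\section{Application 1: Constraint Diversity for Max-CSP}\label{sec:csp}

Let $C_1,\dots,C_n$ be constraints of arity at most $q$ on Boolean variables. Goswami and Srinivasan~\cite{GS} measure the distance between two assignments by the number of constraints that exactly one of them satisfies. Given an attainable threshold $\tau$, let $\OPT^r_\tau$ be the largest diversity of $k$ assignments, with repetitions allowed, that each satisfy at least $\tau$ constraints.

A \emph{$(\gamma_1,\gamma_2)$-Pareto approximation} receives two weighted instances of arity at most $q$ on the same variables, together with targets $\tau_1,\tau_2$. If some assignment meets both targets, it returns an assignment with values at least $\gamma_1\tau_1$ and $\gamma_2\tau_2$. From such an algorithm, \cite[Theorem~1]{GS} obtains a fraction $\max\{\frac{\gamma_1}{2},\frac{\gamma_1(k-1)}{(2-\gamma_1)k+\gamma_1}\}$ of the optimal diversity.

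\begin{theorem}\label{thm:csp}
Given $\tau$, $k$ and $\eps>0$, a number of calls to a $(\gamma_1,\gamma_2)$-Pareto approximation that is polynomial in $n$, $k$ and $1/\eps$ suffices to find $k$ assignments, with repetitions allowed, that each satisfy at least $\gamma_2\tau$ constraints and have diversity at least
\[
(1-\eps)\,\gamma_1\Big(1-\frac{\gamma_1}{k}\Big)\OPT^r_\tau .
\]
\end{theorem}
\begin{proof}
Represent an assignment by the indicator vector $y\in\{0,1\}^n$ of the constraints it satisfies. Then $d_\omega(y,u)$ is its value in the instance that gives weight $\omega_e$ to $C_e$ if $u_e=0$, and to the negation of $C_e$ if $u_e=1$. Use this as the first instance, and use the original instance with target $\tau$ as the second. The weights are polynomially bounded integers, so we can try every value of $\tau_1$. Among the answers that satisfy at least $\gamma_2\tau$ constraints, keep the one with the largest $d_\omega(y,u)$. This solves weighted BCO for $P=\emptyset$ with $a=1/\gamma_1$. Now apply Corollary~\ref{cor:rep}, noting that $1/\rho(1/\gamma_1,k)=\gamma_1(1-\gamma_1/k)$.
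\end{proof}

For fixed $q\ge2$ and $\eps>0$, a Pareto approximation with $\gamma_1=\gamma_2=2^{1-q}-\eps$ can be computed in randomized polynomial time~\cite[Theorem~1.2]{BKS}. For example, take $q=3$ and ignore $\eps$. The earlier guarantee is below $1/7$ for every $k$. Ours is $7/32$ for $k=2$ and tends to $1/4$.

\section{Application 2: Diverse Minimum Spanning Trees and Matroid Bases}\label{sec:matroid}

Let $M$ be a matroid of rank $r$ on $n$ elements, given by an independence oracle, with nonnegative integer weights $w$. Spanning trees are the bases of a graphic matroid. Let $B_0$ be a minimum weight base, put $W=c\cdot w(B_0)$, and call a base \emph{cheap} if its weight is at most $W$. The distance between two bases is the size of their symmetric difference.

\begin{theorem}[DCP for matroid bases]\label{thm:matroid}
Each of the following can be computed deterministically in time polynomial in $k$ and the input length:
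\begin{enumerate}
\item $k$ cheap bases, with repetitions allowed, of diversity at least $\OPT^r-4$;
\item $k$ distinct cheap bases of diversity at least $\OPT-4-8\lceil\log_2k\rceil$;
\item for every fixed $\eps>0$, $k$ distinct cheap bases of diversity at least $\OPT/(1+\eps)$.
\end{enumerate}
Parts 2 and 3 assume that $k$ distinct cheap bases exist.
\end{theorem}

Some loss is necessary unless $\mathrm P=\mathrm{NP}$, even for two spanning trees of a multigraph and any fixed rational $c>1$. As for knapsack in~\cite{Galvez}, we reduce from \textsc{Partition}. Given numbers $s_1,\dots,s_m$ with sum $2\sigma$, form a path of $m$ pairs of parallel edges with weights $0$ and $s_i$. Attach a bridge of weight $\sigma/(c-1)$, and scale all weights to integers. Two cheap trees at distance $2m$ exist exactly when the numbers can be split evenly. The same instances rule out an FPTAS.

The proof uses two lemmas. The first is the Lagrangian argument of~\cite{RG}, stopped on the feasible side of the budget.

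\begin{lemma}[One budget]\label{lem:lagrange}
Suppose that a matroid has rational costs $\ell$ and a base of weight at most $W'$. Let $\ell^*$ be the least cost of such a base. One can find in polynomial time a base of weight at most $W'$ and cost at most $\ell^*+\max_e\ell(e)-\min_e\ell(e)$.
\end{lemma}
\begin{proof}
If the lightest base of minimum cost has weight at most $W'$, return it. Otherwise, the bases minimizing $\ell+\theta w$ have weight above $W'$ for small $\theta>0$, and weight at most $W'$ for large $\theta$. The greedy order changes at $O(n^2)$ values of $\theta$, so at one of them there are minimizers of both kinds. The minimizers are the bases of a matroid, and we can walk from one to the other by single exchanges. This gives minimizers $B,B'$ that differ by one exchange and satisfy $w(B)\le W'<w(B')$. Comparing $B'$ with a base that attains $\ell^*$ shows that $\ell(B')\le\ell^*$. Return $B$.
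\end{proof}

The second lemma transfers the unused budget of one base to another. We write $A+B$ for the multiset union.

\begin{lemma}[Balancing]\label{lem:balance}
Let $A,B$ be bases with $w(A)\le W<w(B)$. One can find in polynomial time bases $A',B'$ with
\[
w(A')\le W\qquad\text{and}\qquad w(B')<w(A)+w(B)-W,
\]
such that $A'+B'$ is obtained from $A+B$ by replacing at most one element.
\end{lemma}
\begin{proof}
Let $U=A+B$. We maintain bases $X,Y$ with $X+Y=U$ and $w(X)\le W$, starting from $(X,Y)=(A,B)$. Note that $X\ne B$, that $X\setminus B=A\setminus Y$, and that $B\setminus X=Y\setminus A$.

For $p\in X\setminus B$ and $q\in B\setminus X$, draw an arc $p\to q$ if $X-p+q$ is a base, and an arc $q\to p$ if $Y-q+p$ is a base. By the exchange axiom for the pairs $(X,B)$ and $(Y,A)$, every vertex has an outgoing arc. Take a shortest directed cycle
\[
p_1\to q_1\to p_2\to\dots\to p_m\to q_m\to p_1 .
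\]
It has no chords. We use the unique matching lemma~\cite[Theorem~39.13]{Schrijver}: if $X$ is a base, $|Z|=|X|$, and the valid single exchanges for $X$ contain exactly one perfect matching between $X\setminus Z$ and $Z\setminus X$, then $Z$ is a base. Consequently, any subset of the cycle arcs $p\to q$ can be executed on $X$, and any subset of the cycle arcs $q\to p$ can be executed on $Y$. In particular, every
\[
X_t=X-\{p_1,\dots,p_t\}+\{q_1,\dots,q_t\}
\]
is a base, and so is $U-X_m$. If $w(X_m)\le W$, we replace $(X,Y)$ by $(X_m,U-X_m)$ and repeat. This decreases $|X\setminus B|$, so within $r$ rounds we find a cycle with $w(X_m)>W$.

Let $h$ be a heaviest element of this cycle, and rotate the indices so that $h\in\{p_1,q_m\}$. Choose $t$ with $w(X_{t-1})\le W<w(X_t)$, and put $A'=X_{t-1}$. Obtain $B'$ from $Y$ by executing the arcs $q_j\to p_{j+1}$ for $1\le j<t$, and also the arc $q_m\to p_1$ if $h=q_m$. In both cases
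\[
A'+B'=U-h+p_t,\qquad\text{and hence}\qquad X_t+B'=U-h+q_t .
\]
Since $w(q_t)\le w(h)$, we conclude that $w(B')\le w(U)-w(X_t)<w(U)-W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
\textbf{Part 1.} Consider $k$ bases, of which $n_e$ contain $e$, and let $\Phi=\sum_en_e^2$. Their total pairwise distance is $\sum_en_e(k-n_e)=k^2r-\Phi$. Let $\Phi^*$ be the value of $\Phi$ for an optimal multiset of cheap bases.

Replace every element $e$ by $k$ parallel copies, and give the $j$th copy weight $w(e)$ and cost $2j-1$. Take the union of $k$ copies of the resulting matroid. Its bases are the disjoint unions of $k$ bases, and the matroid partition algorithm tests independence and finds such a partition in polynomial time~\cite[Chapter~42]{Schrijver}. Any $n_e$ copies of $e$ cost at least $n_e^2$, with equality for the first $n_e$ copies. Lemma~\ref{lem:lagrange} with $W'=kW$ therefore gives $k$ bases of $M$ with total weight at most $kW$ and with $\Phi\le\Phi^*+2(k-1)$.

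We now maintain $j$ unfinished bases of total weight at most $jW$, starting with $j=k$. If they are all cheap, we stop. Otherwise one of them, $B$, is not cheap, and so another one, $A$, is cheap. We replace them by the bases $A',B'$ of Lemma~\ref{lem:balance} and declare $A'$ finished. The other $j-1$ bases have total weight below $(j-1)W$. After at most $k-1$ such steps, all bases are cheap.

Each step replaces at most one element of the union. Multiplicities never exceed $k$, so the step raises $\Phi$ by at most $(2k-1)-1$. In the end $\Phi\le\Phi^*+2k(k-1)=\Phi^*+4\binom k2$, as required.

\smallskip\noindent\textbf{Part 2.} Let $t=\lceil\log_2k\rceil$. We show how to find $k$ distinct cheap bases within distance $4t$ of any given cheap base. The bases of Part~1 can then be replaced greedily by distinct ones, and each pairwise distance drops by at most $8t$.

Break ties lexicographically, so that elements and bases are strictly ordered by weight, and let $B_0$ be the lightest base. For a base $B$ and $X\subseteq B\setminus B_0$, let $B_X$ be the lightest base containing $B\setminus X$. An element outside $B_0$ is spanned by lighter elements, so the greedy completion of $B\setminus X$ adds only elements of $B_0$. The bases $B_X$ are therefore distinct for distinct $X$. Each is no heavier than $B$ and lies within distance $2|X|$ of $B$.

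Now let $B$ be cheap. If $|B\setminus B_0|\ge t$, let $X$ range over the subsets of $t$ fixed elements of $B\setminus B_0$. Otherwise, take the $k$ lightest bases, which are cheap and can be listed in polynomial time~\cite{Lawler}. If $B'$ is one of them, then at least $2^{|B'\setminus B_0|}$ bases are no heavier than $B'$. Thus $|B'\setminus B_0|\le t$, and $d(B,B')\le4t$.

\smallskip\noindent\textbf{Part 3.} Assume $\eps\le1/2$. It suffices to obtain a factor $1+O(\eps)$. We first solve weighted BCO with $a=1/(1-\eps)$ and $b=1$. Let $y^*$ be an optimal answer, let $L^*=d_\omega(y^*,u)$, and put $g=\lceil2/\eps\rceil$. If $y^*$ differs from $u$ in at most $g$ coordinates, we find it by enumeration.

Otherwise, guess the subcube from Section~\ref{sec:avoid} that contains $y^*$ (the whole cube if $P=\emptyset$). Also guess the set $\Gamma$ of the $g$ coordinates of largest $\omega$-value in which $y^*$ differs from $u$. Fix the coordinates prescribed by the subcube, fix $y_e\ne u_e$ on $\Gamma$, and fix $y_e=u_e$ for all $e\notin\Gamma$ with $\omega_e>\min_{f\in\Gamma}\omega_f$. Guesses that admit no cheap base are discarded. The remaining bases correspond to the bases of a minor of $M$. On this minor, $-d_\omega(y,u)$ is a constant plus a linear cost with coefficients $\pm\omega_e$. For the correct guess, $y^*$ remains feasible and every free coordinate has $\omega_e\le L^*/g$. Lemma~\ref{lem:lagrange} then gives a cheap base outside $P$ of value at least $L^*-2L^*/g\ge(1-\eps)L^*$. We return the best base over all guesses.

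If $k\ge1/\eps$, Theorem~\ref{thm:reduction} now gives the factor $(1+\eps)\rho(a,k)\le(1+\eps)ak/(k-1)=1+O(\eps)$.

If $k<1/\eps$, put $R=(4+8t)/\eps$. When $\OPT\ge R$, Part~2 gives diversity at least $(1-\eps)\OPT$. Suppose that $\OPT<R$, and let $B\ne B_0$ be cheap. Extend $\{B,B_0\}$ to a set of $k$ cheap bases. By the triangle inequality its total distance is at least $(k-1)d(B,B_0)$, so $d(B,B_0)<kR/2$. We can thus list all cheap bases in time $n^{O(kR)}$ and try all $k$-element subsets, which is polynomial for fixed $\eps$. The algorithm runs both procedures and keeps the better result.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the Hamming distance and weighted BCO, the best factor of a black-box reduction with polynomially many calls is $a+a/(ak-1)$, up to an arbitrarily small error. For matroid bases, the exchange structure gives a PTAS and additive guarantees with no loss in quality. The following questions remain.
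\begin{itemize}
\item Can the additive $O(\log k)$ for distinct cheap bases be replaced by a constant?
\item What is the best black-box factor if the subroutine only approximates linear objectives with nonnegative coefficients, that is, only accepts $u=0$?
\item Which other families of solutions satisfy an analogue of Lemma~\ref{lem:balance}?
\end{itemize}

\end{document}
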